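# Identifying Causal Graphs under Changes of Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system is observed in many contexts, the way its mechanisms change can reveal causal directions. Mameche, Kaltenpoth and Vreeken base such guarantees on *pairwise* independence of the changes. We determine, up to a constant factor, the order of independence that is needed in the worst case. Suppose that each variable switches between at least two and at most $k$ mechanisms with positive continuous densities, and that each switch involves the variable and all its parents. We prove that $2k$-wise independent changes identify the graph, without faithfulness, and that order $\Omega(k)$ is necessary. For every $t$, we construct two linear Gaussian models with $O(t)$ mechanisms per variable and exactly $t$-wise independent changes that generate the same data but disagree on the direction of every edge. With a larger finite number of mechanisms, both models can be faithful and Markov equivalent. For two equally likely mechanisms and exactly observed context distributions, the worst-case number of contexts needed is infinite up to order three, polynomial in the number of variables at orders four and five, and at most logarithmic from order six on.

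## 1 Introduction

Data collected across hospitals, laboratories or experiments rarely follow a single distribution. This can help causal discovery. If each causal conditional changes for its own reasons, a wrong factorization should give itself away through conditionals that change together [2–6].

Mameche et al. [1] formalize this idea in their LINC framework. Each variable has finitely many mechanisms, each context selects one of them, and the selections for any *two* variables are independent. Assuming causal minimality in place of faithfulness, they state that the directed graph is identified in the limit. They also give a bound under which logarithmically many contexts suffice [1, Thms. 3.2 and 3.3]. We ask how far guarantees of this kind can go, for any method.

To see the obstacle, consider four variables in eight contexts. The contexts are the vectors $\theta\in\{\pm1\}^4$ with an odd number of minus signs, $N$ is standard Gaussian noise, and the structural equations are those on the left:

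$$
\begin{aligned}
X_1&=\theta_1+N_1, &\qquad 2X_1+X_2+X_3+\tfrac12X_4&=\theta'_1+N'_1,\\
X_1+X_2&=\theta_2+N_2, & -X_2-\tfrac12X_4&=\theta'_2+N'_2,\\
X_1+X_3&=\theta_3+N_3, & -X_3-\tfrac12X_4&=\theta'_3+N'_3,\\
X_1+X_2+X_3+X_4&=\theta_4+N_4, & \tfrac12X_4&=\theta'_4+N'_4 .
\end{aligned}\tag{1}
$$

Row $i$ generates $X_i$. Each variable has two mechanisms, and any three of the selections are independent. Multiplying by the orthogonal $4\times4$ Hadamard matrix $H$ gives the system on the right, in which every edge is reversed. The noise $N'=HN$ is again standard Gaussian. The contexts are $\pm(\mathbf 1-2e_j)$, and $H(\mathbf 1-2e_j)=2e_1-2He_j$ is again a sign vector with an odd number of minus signs. Both models thus have equally many edges, equally many mechanisms and equally independent changes.

One might hope that a slightly higher order of independence removes the ambiguity. Our main contribution is to show that no fixed order does. The necessary order grows linearly with the number of mechanisms, and we match this lower bound with a nonparametric identifiability theorem. We also show that faithfulness within each context does not make any fixed order sufficient, and that identifiability alone does not give a logarithmic number of contexts. All proofs are in Appendix A.

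## 2 Causal Model and Assumptions

### 2.1 Problem Setting and Problem Statement

A *model* over real variables $X_1,\dots,X_d$ has three parts:

- a DAG $G$;
- for each $i$, mechanisms $p_i^1,\dots,p_i^{k_i}$, which are continuous, strictly positive conditional densities of $X_i$ given its parents $\mathrm{pa}_i$;
- a random label vector $a=(a_1,\dots,a_d)$, where $a_i$ takes each value in $\{1,\dots,k_i\}$ with positive probability.

Each context draws its own independent copy of $a$ and has density $P_a=\prod_i p_i^{a_i}$. In the notation of [1], $a_i=\Pi_i(C)$. Two models are *indistinguishable* if the random density $P_a$ has the same law in both. No number of contexts or samples then separates them.

**Assumption 1 (Regular Changes).** For all $i$ and $r\ne s$, the function $\log p_i^r-\log p_i^s$ is non-constant in $x_i$ and in each parent of $X_i$.

**Assumption 2 (At Most $k$ Mechanisms).** For all $i$, we have $2\le k_i\le k$.

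**Assumption 3 ($t$-wise Independent Shifts).** Any $t$ or fewer of the labels are mutually independent.

Assumption 5 of [1] is the case $t=2$.

**Problem Statement.** *Find the least order $t=\tau(k)$ such that, for every $d$, indistinguishable models satisfying Assumptions 1–3 have the same DAG.*

### 2.2 Additive Noise and Shift Models

Assumption 1 holds in the Gaussian regression setting of [1]. Let $X_i=f^{a_i}(\mathrm{pa}_i)+N_i$ with invariant Gaussian noise. Let the functions be distinct, real analytic (as functions in the RBF kernel space are), and non-constant in each input. The log-ratio of two mechanisms $f,\tilde f$ is proportional to $(f-\tilde f)(2x_i-f-\tilde f)$, which depends on $x_i$. If it were constant in a parent $x_j$, then $\partial_j(f-\tilde f)=0$ and $(f-\tilde f)\,\partial_j(f+\tilde f)=0$. Analyticity would give $\partial_jf=0$, a contradiction.

Our lower bounds use *shift models*, which are linear Gaussian models in which only the intercepts change. Let $Q$ be orthogonal and let $L$ be invertible and lower triangular, such that $R=QL$ is upper triangular. For a finitely supported random vector $\theta$ and standard Gaussian $N,N'$, consider

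$$
LX=\theta+N\qquad\text{and}\qquad RX=Q\theta+N'. \tag{2}
$$

These are shift models with opposite causal orders, whose labels are the coordinates of $\theta$ and of $Q\theta$. They satisfy Assumption 1. They are indistinguishable, because both give $X\sim\mathcal N(L^{-1}\theta,(L^\top L)^{-1})$.

## 3 The Order of Independence

### 3.1 Lower Bounds

**Theorem 3.1 (Linear order is necessary).** *There is an absolute constant $C$ such that, for every $t\ge2$, there are two indistinguishable shift models on at most $t^C$ variables that satisfy Assumptions 1–3 with $k\le Ct$. Their DAGs are connected, and each is obtained from the other by reversing every edge.*

By (2), we need a random vector that is $t$-wise independent in two different orthonormal bases. A Gaussian vector has this property, but it uses a continuum of mechanisms, and rounding it in one basis does not leave few values in the other. We instead place a discrete Gaussian on the lattice of vectors that are integral in both bases, and truncate it to $O(t)$ values per coordinate. We then remove the remaining dependence exactly, in both bases at once.

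These models are causally minimal, as [1] requires, but they need not be faithful. The next result shows that the obstruction persists when the Markov equivalence class is identifiable, or is given in advance.

**Theorem 3.2 (Faithful examples of every order).** *For every $t\ge2$, there are two indistinguishable shift models that satisfy Assumptions 1–3 for some finite $k$, whose DAGs are complete and have opposite orders, and in which every context distribution is faithful to both DAGs.*

### 3.2 Identifiability Results

The first lower bound is optimal up to the constant, even among nonparametric models.

**Theorem 3.3 (Linear order is sufficient).** *Two indistinguishable models that satisfy Assumptions 1–3 with $t\ge2k$ have the same DAG and the same mechanisms. If every variable has exactly $k$ mechanisms, then $t\ge k+2$ suffices.*

Together with Theorem 3.1 and example (1), this gives

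$$
k/C\le\tau(k)\le 2k\qquad\text{and}\qquad\tau(2)=4 .
$$

We next consider finitely many contexts, in the balanced binary case discussed in [1, App. A.5].

**Theorem 3.4 (Number of contexts).** *Consider models that satisfy Assumptions 1 and 3 and have two equally likely mechanisms per variable. A learner receives the exact distributions of $n$ contexts.*

1. *If $t\le3$ and $d=4$, every learner errs with probability at least $1/2$ on some shift model.*
2. *If $t\le5$ and $d=4^m$ with $m\ge1$, every learner errs with probability at least $\frac12(1-2/d)^n$ on some shift model. Thus $\Omega(d)$ contexts are necessary.*
3. *The DAG can be recovered with probability $1-\delta$ from $O(d^2\log(d/\delta))$ contexts if $t\ge4$, and from $O(\log(d/\delta))$ contexts if $t\ge6$.*

### 3.3 Consequences for LINC

Our shift models have invariant additive noise and satisfy Assumptions 3–6 of [1]. Once the function class contains affine functions, the conclusions of [1, Thms. 3.2 and 3.3] therefore cannot hold for any estimator.

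The RBF kernel space itself contains no nonzero affine function, and nonlinearity alone can identify a graph from exact distributions [9]. The lower bounds nevertheless transfer to this space at every finite sample size.

**Corollary 3.5 (RBF mechanisms).** *Take the two models of (1), Theorem 3.1 or Theorem 3.2. Fix $\varepsilon>0$, the number of contexts and the number of samples per context. The regression functions of all non-root variables can be replaced by functions in the RBF kernel space so that the two laws of the data are within total variation distance $\varepsilon$. The DAGs, noises, label laws, causal minimality and distinctness of mechanisms are preserved.*

For RBF mechanisms with pairwise independent shifts, no guarantee that depends only on the graph, the label law and the amount of data can thus promise a success probability above $1/2$ for both graphs.

## 4 Related Work

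Independent or sparse changes underlie several approaches to orienting edges [3–5]. The guarantees of Perry et al. [5], Guo et al. [6] and Nanavati et al. [7] assume joint independence together with a form of faithfulness. Montagna [8] needs only two auxiliary environments, in a different setting where the noise is rescaled and the functions stay fixed. We know of no earlier bound that relates the order of independence to the number of mechanisms. Our upper bounds remove sinks one at a time, as in [10], and Assumption 1 resembles the score-difference properties used in [11].

The reduction (2) uses the familiar link between linear causal models and independent component analysis [12, 13]. Mesters and Zwiernik [14] and Ribot et al. [15] weaken independence of the sources. The latter show that pairwise mean independence suffices *generically*, and they give exceptional mean independent distributions. Our exceptions are exactly independent to any prescribed order, on alphabets of optimal size up to a constant.

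In the study of bounded independence, Boppana et al. [16] confine one sum of $t$-wise independent bits to a short interval or to a residue class. We must confine all coordinates in a second basis, and make them $t$-wise independent too. Pairing a Gaussian vector with its Hadamard transform is the idea behind Aaronson's Forrelation distribution [17], which is only approximately independent. Repairing approximate independence in one basis goes back to Alon et al. [18]. We also use Delsarte's annihilating polynomial idea [19], the reverse Minkowski theorem [20], and a standard semistability argument for lattices [21]. The configurations in (1) and Theorem 3.4 are the classical Kerdock ones, whose independence properties are known [22].

## 5 Discussion and Conclusion

With at most $k$ regular mechanisms per variable, independent changes identify every causal graph at order $\Theta(k)$ and not before. Checking that the recovered partitions are pairwise independent therefore does not certify a causal direction.

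These are worst-case results. The examples rely on exact cancellations between simultaneous changes, which faithfulness within each context does not forbid, and they do not show that LINC fails on typical data. Our constant $C$ is large, and the exact value of $\tau(k)$ remains open for $k\ge3$. We also do not know whether faithful examples exist with $O(t)$ mechanisms.

## A Theory

### A.1 Background

Independence of a higher order implies independence of every lower order. In A.1–A.4 we may therefore assume that $t$ exceeds a large absolute constant, and we use this without further mention. Set

$$
d=4^m\in[t^{32},4t^{32}),\qquad D=32t,\qquad B=600t,\qquad K=100B .
$$

For a mesh $0<h\le K^{-1/2}$, the alphabet is $A=h\mathbb Z\cap[-\sqrt K,\sqrt K]$. Let $g$ be the standard normal law and $\varphi$ its density, and let $g_h=\sum_{x\in h\mathbb Z}h\varphi(x)\delta_x$. An index set as a superscript denotes a product.

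**Two bases.** Let $Q$ be a rational orthogonal $d\times d$ matrix with all $|Q_{ij}|\le2/\sqrt d$. Let $u_1,\dots,u_d$ be the standard basis and $u_{d+1},\dots,u_{2d}$ the rows of $Q$. We call these two index ranges the *sides*, and write $\theta_i=\langle u_i,\theta\rangle$ for all $i\le2d$. The Gram matrix of $(u_i)_{i\in I}$ satisfies

$$
\|\Gamma_I-\mathrm{Id}\|\le|I|/\sqrt d .
$$

In particular, its eigenvalues lie in $[\frac12,2]$ when $|I|\le t^3$.

Let $\kappa_I$ be the density of $\mathcal N(0,\Gamma_I)$ relative to $g^I$. It equals $1$ if $I$ lies on one side. For $|I|\le t^2$, the quadratic polynomial $\log\kappa_I$ satisfies

$$
|\log\kappa_I(x)|\le t^4d^{-1/2}(1+|x|^2)\le d^{-1/4}(1+|x|^2)/t^4 .
$$

For even $r$, the polynomial $P_r=\sum_{j<r/2}(\log\kappa_I)^j/j!$ has degree at most $r$. If $I$ is the disjoint union of $U$ and $J$, the exponential series gives, for $z\in A^U$ and $y\in\mathbb R^J$,

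$$
\kappa_I(z,y)\le2e^{|y|^2/8},\qquad|\kappa_I(z,y)-P_r(z,y)|\le2d^{-r/8}e^{|y|^2/8}. \tag{3}
$$

**The lattice.** Let $\Lambda=\{\theta:\theta_i\in\mathbb Z\text{ for all }i\le2d\}$. It has full rank, and its dual is $\Lambda^*=\sum_{i\le2d}\mathbb Zu_i$. Put $\Lambda_I=\sum_{i\in I}\mathbb Zu_i$. For a coset $v\in\Lambda^*/\Lambda_I$, let $v^\perp$ be its component orthogonal to $\Lambda_I$. Its *weight* $\mathrm{wt}(v)$ is the least $|J|$ such that the coset meets $\Lambda_J$.

**Definition A.1 (Admissibility).** A pair $(Q,h)$ as above is *admissible* if, for all $|I|\le t^2$ and all integers $0\le s\le t$,

$$
\sum_{v\in\Lambda^*/\Lambda_I,\ \mathrm{wt}(v)>s}\exp(-2\pi^2|v^\perp|^2/h^2)\le e^{-t(s+1)}. \tag{4}
$$

### A.2 Exact Independence in Two Bases

**Proposition A.2.** *If $(Q,h)$ is admissible, there are a law $\gamma$ with support $A$ and a random vector $\theta$ such that any $t$ coordinates of $\theta$, and any $t$ coordinates of $Q\theta$, are i.i.d. with law $\gamma$.*

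We first construct $\gamma$, then an approximate solution, and finally an exact one.

**Lemma A.3 (The marginal law).** *There is a function $\rho$ on $h\mathbb Z$, vanishing outside $A$ and with $|\rho-1|\le e^{-K/4}$ on $A$, such that $\gamma=\rho g_h$ has the same moments as $g$ of orders $0,\dots,B$. Moreover,*

$$
\int e^{x^2/8}|\rho-1|\,dg_h\le e^{-t},\qquad\int e^{x^2/8}\,d(\gamma+g)\le3. \tag{5}
$$

*Proof.* The orthonormal Hermite polynomials are $\psi_j(w)=\mathbb E(w+\mathrm i\zeta)^j/\sqrt{j!}$, where $\zeta\sim g$. Since $r^j/\sqrt{j!}\le4^je^{r^2/32}$ for $r\ge0$, we have

$$
|\psi_j(w)|\le2\cdot4^je^{|w|^2/16}\qquad(w\in\mathbb C).
$$

Let $P=\psi_i\psi_j$ with $i,j\le B$. Poisson summation gives

$$
\int P\,dg_h=\sum_{\xi\in(2\pi/h)\mathbb Z}e^{-\xi^2/2}\,\mathbb EP(\zeta+\mathrm i\xi).
$$

The terms with $\xi\ne0$ contribute $O(16^Be^{-3K/8})$. So does the part of the integral outside $A$, because $\int_{A^c}e^{x^2/8}dg_h=O(e^{-3K/8})$. Hence

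$$
W_{ij}:=\int_A\psi_i\psi_j\,dg_h=\delta_{ij}+O(16^Be^{-3K/8}).
$$

Put $c=W^{-1}e_0$ and $\rho=1_A\sum_{j\le B}c_j\psi_j$. Then $\int\psi_i\,d\gamma=\delta_{i0}$, so the moments agree. On $A$,

$$
|\rho-1|=O(B\,64^Be^{-5K/16})\le e^{-K/4}.
$$

The first bound in (5) follows from this and the tail estimate. The second follows from $\int e^{x^2/8}dg=2/\sqrt3$. ∎

Define a measure on $h\Lambda$ by $\nu_0(\theta)=\det(h\Lambda)\prod_{i\le d}\varphi(\theta_i)$, and let

$$
\nu(\theta)=\nu_0(\theta)\prod_{i\le2d}\rho(\theta_i).
$$

Then $\nu$ is a positive measure on the finite set $\Omega=\{\theta:\theta_i\in A\text{ for all }i\le2d\}$.

**Lemma A.4 (Approximate solution).** *For $|U|\le2D$ and $z\in A^U$,*

$$
\bigl|\nu(\theta_U=z)/\gamma^U(z)-\kappa_U(z)\bigr|\le\eta:=d^{-70t}.
$$

*Proof.* We first compute the marginals of $\nu_0$. Write $\mathbf e(x)=\exp(2\pi\mathrm ix/h)$ and let $Z\sim g^d$. By Poisson summation,

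$$
\sum_\theta\nu_0(\theta)\,\mathbf e(\langle\xi,\theta\rangle)=\sum_{v\in\Lambda^*}\mathbb E\,\mathbf e(\langle\xi+v,Z\rangle).
$$

Let $|I|\le t^2$ and $x\in(h\mathbb Z)^I$. Put $\xi=\sum_{i\in I}\omega_iu_i$, multiply by $\mathbf e(-\langle\omega,x\rangle)$, and integrate over $\omega\in[0,1]^I$. Within each coset of $\Lambda_I$, the integrals combine into one over $\mathbb R^I$. Fourier inversion then gives

$$
\nu_0(\theta_I=x)=g_h^I(x)\,\kappa_I(x)\sum_{v\in\Lambda^*/\Lambda_I}\mathbb E[\mathbf e(\langle v,Z\rangle)\mid Z_I=x].
$$

The summand has modulus $\exp(-2\pi^2|v^\perp|^2/h^2)$, so (4) bounds the cosets of weight above $s$.

By linear independence, each coset of weight at most $s\le t$ has a unique representative $\sum_{j\in J}n_ju_j$ with $J\cap I=\emptyset$, $|J|\le s$ and all $n_j\ne0$. For fixed $J$, we sum over the $n_j$ using the Poisson identity $\sum_{n\ne0}\mathbf e(ny)\,g(dy)=(g_h-g)(dy)$. This is valid because the conditional density of $Z_J$ is a nondegenerate Gaussian. We obtain

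$$
\frac{\nu_0(\theta_I=x)}{g_h^I(x)}=\sum_{J\cap I=\emptyset,\ |J|\le s}\int\kappa_{I\cup J}(x,\cdot)\,d(g_h-g)^J\ \pm\ \kappa_I(x)e^{-t(s+1)}, \tag{6}
$$

where $\pm$ denotes an error of at most that size.

We now account for $\rho$. Put $\beta_i=\rho(\theta_i)-1$ and $\beta_J=\prod_{i\in J}\beta_i$. With all indices outside $U$,

$$
\prod_i(1+\beta_i)=\sum_{|J_1|\le t}\beta_{J_1}+\sum_{|J_1|=t+1}\beta_{J_1}\prod_{i>\max J_1}(1+\beta_i).
$$

Each of the last products lies in $[0,2]$. Integrate this identity against $\rho^U(z)\nu_0$ over $\{\theta_U=z\}$ and divide by $\gamma^U(z)$. For each $J_1$, apply (6) with $I=U\cup J_1$. Take $s=t-|J_1|$ in the first sum. In the second sum, use only the bound $\nu_0(\theta_I=x)\le2g_h^I(x)\kappa_I(x)$ given by $s=0$.

By (3) and (5), $\int\kappa_{U\cup J_1}(z,\cdot)|\beta_{J_1}|\,dg_h^{J_1}\le2e^{-t|J_1|}$. All error terms and the second sum therefore total at most

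$$
8(2d+1)^{t+1}e^{-t(t+1)}\le\eta/2 .
$$

The main terms are the integrals of $\kappa_{U\cup J_1\cup J_2}(z,\cdot)$ against $(\gamma-g_h)^{J_1}\otimes(g_h-g)^{J_2}$, over disjoint $J_1,J_2$ with $|J_1|+|J_2|\le t$. Grouped by $J=J_1\cup J_2$, they sum to

$$
\sum_{J\cap U=\emptyset,\ |J|\le t}\int\kappa_{U\cup J}(z,\cdot)\,d(\gamma-g)^J .
$$

The term $J=\emptyset$ is $\kappa_U(z)$. For $J\neq\emptyset$, the measure $(\gamma-g)^J$ annihilates polynomials of degree at most $B$. By (3) and (5), these terms total at most $(2d+1)^t\cdot2\cdot3^td^{-75t}\le\eta/2$. ∎

*Proof of Proposition A.2.* We multiply $\nu$ by a function close to $1$. The constraints on the two sides overlap, since a polynomial of low degree has low degree in either basis. We therefore treat such polynomials separately and show that the remaining constraints are almost orthogonal.

**The constraints.** The polynomials $\psi_0,\dots,\psi_D$ are orthonormal in $L^2(\gamma)$. Extend them to an orthonormal basis $\phi_0,\dots,\phi_{|A|-1}$. For a nonempty set $S$ of at most $t$ indices on one side, let $\mathcal R_S\subset L^2(\gamma^S)$ be the span of the products $\prod_{i\in S}\phi_{\alpha_i}(\theta_i)$ with all $\alpha_i\ge1$ and $\sum\alpha_i>D$. There are at most $2d^t$ such sets.

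Let $\mathcal P\subset L^2(g^d)$ be the polynomials of degree at most $D$, and form the external orthogonal direct sum

$$
\mathcal F=\mathcal P\oplus\bigoplus_S\mathcal R_S .
$$

For $F\in\mathcal F$, let $\bar F$ be the sum of its components as functions on $\Omega$. Define an operator $T$ on $\mathcal F$ by $\langle F,TF'\rangle=\int\bar F\bar F'\,d\nu$.

On $\mathcal R_S$, the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to $\gamma^S$. On $\mathcal P$, both symbols denote the $L^2(g^d)$ norm. Let $\|F\|$ be the largest $\|\cdot\|_\infty$ norm of a component.

**Two norm bounds.** For $x\in A$ and $j\le D$, we have $|\psi_j(x)|\le(\sqrt K+\sqrt j)^j\le t^j$. On either side, the Hermite products $\psi_\alpha$ with $|\alpha|\le D$ form an orthonormal basis of $\mathcal P$. There are at most $d^D$ of them, and each is bounded by $t^D$ on the alphabet. Hence

$$
\sup_\Omega|P|\le d^D\|P\|_\infty\qquad(P\in\mathcal P). \tag{7}
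$$

The orthogonal projection of $L^2(\gamma^S)$ onto $\mathcal R_S$ first removes the polynomials of degree at most $D$ and then centers each coordinate. Its norm on $L^\infty$, and by duality on $L^1$, is thus at most

$$
2^t\bigl(1+(t+1)^{D/2}t^D\bigr)\le t^{2D}\le d^{2t}. \tag{8}
$$

**The operator $T$ is close to the identity.** Let $f$ and $f'$ each lie in a single summand of $\mathcal F$. We claim that

$$
\Bigl|\int ff'\,d\nu-\langle f,f'\rangle\Bigr|\le\epsilon\,\|f\|_1\|f'\|_\infty, \tag{9}
$$

with $\epsilon=\eta d^D=d^{-38t}$ in the first three cases below and $\epsilon=3d^{-4t}$ in the last. Each case uses Lemma A.4.

- Both lie in $\mathcal P$. Expand them on one side and use $|\int\psi_\alpha\psi_{\alpha'}\,d\nu-\delta_{\alpha\alpha'}|\le\eta$.
- One lies in $\mathcal P$ and the other, call it $f_S$, in $\mathcal R_S$. Expand the polynomial on the side of $S$. Each $\psi_\alpha f_S$ has mean zero under the product of $\gamma$, so $|\int\psi_\alpha f_S\,d\nu|\le\eta t^D\|f_S\|_1$.
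- They lie in $\mathcal R_S$ and $\mathcal R_{S'}$ on the same side. Then $\kappa_{S\cup S'}=1$ and $\int ff'\,d\gamma^{S\cup S'}=\langle f,f'\rangle$.
- They lie in $\mathcal R_S$ and $\mathcal R_{S'}$ on opposite sides. By (3), $\kappa_{S\cup S'}$ is within $2d^{-4t}$ of a polynomial of degree at most $D$ on $A^{S\cup S'}$. This polynomial is orthogonal to $ff'$ under $\gamma^{S\cup S'}$.

By (8), if $e\in\mathcal R_S$ satisfies $|\langle f,e\rangle|\le c\|f\|_1$ for all $f\in\mathcal R_S$, then $\|e\|_\infty\le d^{2t}c$. The same holds trivially in $\mathcal P$. Writing $\mathbf 1\in\mathcal P$ for the constant polynomial, (9) therefore gives

$$
\|T-\mathrm{Id}\|\le d^{2t}\cdot3d^t\cdot3d^{-4t}\le\tfrac12,\qquad\|T\mathbf 1-\mathbf 1\|\le d^{-36t}.
$$

**The correction.** The element $F=T^{-1}\mathbf 1$ exists and satisfies $\|F-\mathbf 1\|\le2d^{-36t}$. By (7), on $\Omega$,

$$
|\bar F-1|\le2d^{-36t}(d^{32t}+2d^t)<1 .
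$$

So $\mu=\bar F\nu$ is a positive measure. By the definition of $T$, it integrates every element of $\mathcal P$ as $g^d$ does, and every element of every $\mathcal R_S$ to zero. In particular, it has mass one.

Any function on $A^S$ is a polynomial of degree at most $D$ plus elements of the spaces $\mathcal R_{S'}$ with $S'\subseteq S$. Since $\gamma$ has Gaussian moments up to order $D$, the law of $\theta_S$ under $\mu$ is exactly $\gamma^S$. ∎

### A.3 Proof of Theorem 3.1

Index coordinates by $x\in\mathbb F_2^{2m}$ and let $H_{xy}=(-1)^{x\cdot y}/\sqrt d$. Then

$$
L=\begin{pmatrix}1&0\\1&1\end{pmatrix}^{\otimes2m}\quad\text{gives}\quad HL=\frac1{\sqrt d}\begin{pmatrix}2&1\\0&-1\end{pmatrix}^{\otimes2m}.
$$

These matrices have transposed supports, and the first column of $L$ has no zero. The DAGs in (2) are thus connected and are reverses of each other. For $h=K^{-1/2}$, we have $|A|=2K+1=O(t)$. By Proposition A.2, it remains to show that $(H,K^{-1/2})$ is admissible. Here $\Lambda^*=\mathbb Z^d+H\mathbb Z^d$.

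**Step 1: We have $\sum_{v\in\Lambda^*}e^{-t|v|^2}\le3/2$.** The reverse Minkowski theorem [20] states that if every sublattice of a lattice $\mathcal L\subset\mathbb R^d$ has determinant at least $1$, then

$$
\sum_{v\in\mathcal L}\exp\bigl(-100\pi(\log d+2)^2|v|^2\bigr)\le3/2 .
$$

Let $\lambda$ be the least scalar for which $\lambda\Lambda^*$ satisfies the hypothesis. Some nonzero sublattice of $\lambda\Lambda^*$ then has determinant $1$. By the inequality $\det(\mathcal L_1\cap\mathcal L_2)\det(\mathcal L_1+\mathcal L_2)\le\det\mathcal L_1\det\mathcal L_2$ [21], sums of such sublattices have determinant $1$ as well.

The translations $v(x)\mapsto v(x+b)$ and modulations $v(x)\mapsto(-1)^{b\cdot x}v(x)$ preserve $\Lambda^*$, because conjugation by $H$ exchanges them. They generate a finite group. It acts irreducibly, since the modulations span the diagonal matrices and the translations are transitive on coordinates. Summing over an orbit thus gives a sublattice of full rank and determinant $1$. Hence $\lambda\le(\det\Lambda^*)^{-1/d}$.

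The monomials $x^E=\prod_{j\in E}x_j$ on $\{0,1\}^{2m}$ form a basis of $\mathbb Z^d$. The columns of $H$ are the functions $2^{-m}\prod_{j\in E}(1-2x_j)$, so the functions $2^{|E|-m}x^E$ form a basis of $H\mathbb Z^d$. Therefore $\Lambda^*$ has the basis $2^{-(m-|E|)_+}x^E$, and

$$
\log_2\lambda\le\frac1d\sum_E(m-|E|)_+\le\sqrt m .
$$

Since $m=O(\log t)$, we get $100\pi(\log d+2)^2\lambda^2\le t$, which proves the claim.

**Step 2: Every $v\in\Lambda^*$ with $|v|\le2t$ equals $\sum_{i\le2d}n_iu_i$ for integers with $\sum n_i^2\le32t^2$.** For an $m$-dimensional subspace $V\subset\mathbb F_2^{2m}$ and points $x,b$, let

$$
\sigma(y)=(-1)^{b\cdot y}\,1[y\in x+V].
$$

The vector $H\sigma$ has entries in $\{0,\pm1\}$, so $\sigma\in\Lambda$. Fix $x$ and choose $V,b$ uniformly. The integer $(-1)^{b\cdot x}\langle v,\sigma\rangle$ then has mean square distance at most $|v|^2/\sqrt d$ from $v(x)$. The same argument applies to $Hv\in\Lambda^*$.

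So each $v_i$, $i\le 2d$, is within $2td^{-1/4}$ of its nearest integer $n_i$. Since $|n_i|\le2|v_i|$, we have $\sum n_i^2\le32t^2$. The vector $w=v-\sum n_iu_i\in\Lambda^*$ satisfies

$$
|w|\le10t,\qquad\max_{i\le2d}|w_i|\le2td^{-1/4}+32t^2d^{-1/2}.
$$

Now choose $x$ uniformly too, and let $Y=\langle w,\sigma\rangle$. Then $\mathbb EY^2=|w|^2/\sqrt d$. In $\mathbb EY^4$, averaging over $b$ leaves only the quadruples with $y_1+y_2+y_3+y_4=0$. These consist of one repeated point, two pairs, or an affine plane. They lie in $x+V$ with probability at most $d^{-1/2}$, $d^{-1}$ and $d^{-3/2}$ respectively, and the probability depends only on the type. The first two types have nonnegative products $\prod_jw(y_j)$, and the sum of the products over all three types is $d\sum_y(Hw)(y)^4$. Therefore

$$
\mathbb EY^4\le d^{-1/2}\sum_{i\le2d}w_i^4+3|w|^4/d .
$$

As $Y$ is an integer, $Y^2\le Y^4$. It follows that

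$$
|w|^2\le\bigl(2\max_iw_i^2+300t^2/\sqrt d\bigr)|w|^2 .
$$

The factor is less than $1$, so $w=0$.

**Step 3: Inequality (4) holds.** Let $|I|\le t^2$. In each coset, choose a representative with $|v-v^\perp|\le t$, by reducing its coefficients on $(u_i)_{i\in I}$ to $[-\frac12,\frac12]$.

If $|v^\perp|>t$, then $2\pi^2K|v^\perp|^2\ge t^3+t|v|^2$. By Step 1, these cosets contribute at most $\frac32e^{-t^3}$.

Otherwise $|v|\le2t$ and Step 2 applies. Let $n'=(n_i)_{i\notin I}$. This vector determines the coset, and it has more than $s$ nonzero entries if $\mathrm{wt}(v)>s$. The bound on the Gram matrix gives $|v^\perp|^2\ge|n'|^2/2$. These cosets therefore contribute at most

$$
\sum_{r>s}\bigl(6d\,e^{-\pi^2K}\bigr)^r\le\tfrac12e^{-t(s+1)}.
$$

Adding the two contributions gives (4). ∎

### A.4 Proof of Theorem 3.2

Call $Q$ *primitive* if the map $\Lambda\to\mathbb Z^I$, $\theta\mapsto\theta_I$, is onto for all $|I|\le t^2$. By duality, this says that $v^\perp\ne0$ for every nonzero coset. In particular, $H$ is primitive, by (4) with $s=0$. Conversely, a primitive $Q$ is admissible for all small $h$, because the vectors $v^\perp$ form a lattice and the sum in (4) tends to zero with $h$.

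Call $Q$ *generic* if $QL$ is upper triangular for some unit lower triangular $L$, and no partial correlation of $(L^\top L)^{-1}$ vanishes. Both DAGs in (2) are then complete, and every context is faithful to them. By Proposition A.2, it suffices to find a primitive and generic rational orthogonal $Q$ with entries of size at most $2/\sqrt d$.

Let $\Delta$ be a large integer and $q=4d^2\Delta+1$. Let $S$ be skew-symmetric, with independent entries above the diagonal that are uniform on $2\sqrt d\cdot\{1,\dots,\Delta\}$. Set

$$
Q=H(q-S)(q+S)^{-1}.
$$

This matrix is rational and orthogonal, and $\|Q-H\|\le2\|S\|/q\le1/\sqrt d$, which gives the bound on the entries. We let $\Delta\to\infty$ with $t$ fixed.

**Genericity.** The matrix $L$ is the lower factor in the LU decomposition of $Q^\top$. Genericity therefore amounts to the nonvanishing of finitely many rational functions of $Q$.

Generic matrices exist with either determinant. The covariance $\mathrm{Id}+\mathbf 1\mathbf 1^\top$ has no vanishing partial correlation. Factor its inverse as $L^\top L=R^\top R$ with $L$ lower and $R$ upper triangular, and take $RL^{-1}$. Rescaling the variables gives $L$ a unit diagonal, and negating a row of $R$ changes the determinant.

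The Cayley transform is rational and has dense image in $SO(d)$. So there is a nonzero polynomial, independent of $\Delta$, such that $Q$ is generic whenever it does not vanish at $S/q$. By the Schwartz–Zippel lemma, this has probability tending to one.

**Primitivity.** Let $\Lambda_H$ be the lattice $\Lambda$ belonging to $H$. For $z\in\Lambda_H$, put $\theta=(q+S)z$. Then $\theta$ and $Q\theta=H(q-S)z$ are integral, and $(\theta,Q\theta)\equiv(z,Hz)\pmod2$. It suffices to show that each map $\Phi_I:z\mapsto\theta_I$ is onto modulo every prime $\ell$.

For $\ell=2$, this follows from primitivity of $H$. In particular, $\Phi_I$ has full rank. Its restriction to $\sqrt d\,\mathbb Z^d\subset\Lambda_H$ thus has a nonzero maximal minor, which is an integer of size at most $\Delta^{2t^2}$ for large $\Delta$. Larger primes cannot fail.

If an odd prime $\ell$ fails, there is a nonzero $(\alpha,\beta)\in\mathbb F_\ell^{2d}$ with at most $t^2$ nonzero entries such that

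$$
S(\alpha-H\beta)=q(\alpha+H\beta).
$$

Primitivity of $H$ implies that $\alpha-H\beta$ has a nonzero coordinate $j$. Given the entries of $S$ outside row and column $j$, the equation fixes the other $d-1$ free entries modulo $\ell$. The probability that some prime fails is therefore at most

$$
\sum_{3\le\ell\le\Delta^{2t^2}}(2d\ell)^{t^2}\Bigl(\frac1\ell+\frac1\Delta\Bigr)^{d-1}.
$$

Since $d\ge t^{32}$, the terms with $\ell\le\Delta$ total at most $\sum_{\ell\ge3}(2d\ell)^{t^2}(2/\ell)^{d-1}<1/4$, and the sum of the other terms tends to zero. A suitable $Q$ thus exists. ∎

### A.5 Proof of Theorem 3.3

Let the models have DAGs $G,G'$ and labels $a,b$. Couple the labels so that the two context densities agree. Writing $U_l$ and $V_i$ for the logarithms of the selected mechanisms, we have $\sum_lU_l=\sum_iV_i$ as functions on $\mathbb R^d$.

Let $j$ be a sink of $G'$, and let $M$ consist of $j$ and its children in $G$. We show that $M=\{j\}$.

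On the finite-dimensional span of all log-mechanisms, choose a generic linear functional $\lambda$ among those that vanish on functions constant in $x_j$. By Assumption 1, it separates the mechanisms of each $l\in M$ in the first model and those of $j$ in the second. With $Y_l=\lambda(U_l)$,

$$
\lambda(V_j)=\sum_{l\in M}Y_l. \tag{10}
$$

**The set $M$ is small.** Let $\chi$ be a monic polynomial of degree $k$ that vanishes on all values of (10). Suppose that $S\subseteq M$ and $|S|+k\le t$. Expanding $\chi$ and using $t$-wise independence gives

$$
0=\mathbb E\Bigl[\chi\Bigl(\sum_{l\in M}Y_l\Bigr)\Bigm|a_S\Bigr]=\tilde\chi\Bigl(\sum_{l\in S}Y_l\Bigr),\qquad\text{where }\ \tilde\chi(y)=\mathbb E\,\chi\Bigl(y+\sum_{l\in M\setminus S}Y_l\Bigr).
$$

The polynomial $\tilde\chi$ is monic of degree $k$, so $\sum_{l\in S}Y_l$ takes at most $k$ values. As a sum of independent variables, it takes at least $1+\sum_{l\in S}(k_l-1)$ values.

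If all $k_l=k$ and $t\ge k+2$, this rules out $|S|=2$, so $M=\{j\}$. If $t\ge2k$, it rules out $|S|=k$, so $|M|<k$. We continue in this second case.

**The set $M$ is a singleton.** By (10), $b_j$ is a function of $a_M$. So is $R=\sum_{l\in M}U_l-V_j$. We have

$$
\sum_{i\ne j}V_i=R+\sum_{l\notin M}U_l .
$$

Evaluate all these functions at a fixed point. By 3-wise independence of $b$, conditioning on $b_j$ does not change the variance of the left side. Since $|M|+2\le t$, conditioning on $a_M$ changes neither the mean nor the variance of the last sum. It follows that

$$
\operatorname{Var}(R\mid b_j)=\operatorname{Var}(R)\quad\text{for every value of }b_j .
$$

The labels $a_M$ are mutually independent. The value of $b_j$ that maximizes (10) therefore forces every $Y_l$ to be maximal, which determines $a_M$. For this value the conditional variance is zero. Hence $R$ is deterministic.

Changing only $a_l$, for any $l\in M$, now shows that a log-ratio of two mechanisms of $l$ in the first model is a log-ratio of two mechanisms of $j$ in the second. By Assumption 1, the set $\{l\}\cup\mathrm{pa}^G_l$ is the same for all $l\in M$. A child of $j$ would then also be a parent of $j$. So $M=\{j\}$.

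**Induction.** The variable $X_j$ is thus a sink in both graphs. Both $U_j$ and $V_j$ are its log-density given all other variables, so its mechanisms agree. By Assumption 1, so do its parents. Integrating out $X_j$ leaves two indistinguishable models that satisfy the same assumptions, and we conclude by induction on $d$. ∎

### A.6 Proof of Theorem 3.4

Part 1 is example (1).

**Part 2.** For $d=4^m$, there are $d/2+1$ orthonormal bases of $\mathbb R^d$, including the standard basis and the columns of $H$, such that vectors from different bases have inner product $\pm1/\sqrt d$ [22].

Omit one basis, and let $\theta$ be uniform on the $d^2$ vectors $\pm\sqrt d\,v$ with $v$ in one of the other bases. In the omitted basis, $\theta$ has coordinates $\pm1$. In these coordinates, and for an independent copy $\tilde\theta$,

$$
\sum_{i_1,\dots,i_4}(\mathbb E\,\theta_{i_1}\theta_{i_2}\theta_{i_3}\theta_{i_4})^2=\mathbb E\langle\theta,\tilde\theta\rangle^4=\frac2{d^2}\,d^4+\Bigl(1-\frac2d\Bigr)d^2=3d^2-2d .
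$$

The tuples in which each index appears an even number of times already contribute $3d^2-2d$. Products of two or four distinct coordinates thus have mean zero. Odd products have mean zero by symmetry. So the coordinates are uniform and 5-wise independent.

Take $Q=H$ and $L$ as in A.3. Use the first model of (2) with the standard basis omitted, and the second with the basis $H$ omitted. Their context distributions are uniform on two sets of size $d^2$ that share $d^2-2d$ elements. The two samples can be coupled to agree with probability $(1-2/d)^n$, so the two error probabilities sum to at least this value.

**Part 3.** The learner repeatedly picks the first remaining variable whose conditional, given the other remaining variables, takes at most two values across the contexts. It reads the parents from the ratio of the two values and removes the variable.

Sinks always pass this test, and all mechanisms are observed with probability at least $1-d\,2^{1-n}$. It therefore suffices that the at most $d^2$ tests of non-sinks along the correct run all reject.

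Let $j$ be a non-sink. As in (10), its conditional determines $\sum_{l\in M}Y_l$. After an affine change, this is $Y=\sum_lw_l\epsilon_l$, where the $\epsilon_l$ are $t$-wise independent uniform signs, $\sum w_l^2=1$, and at least two weights are nonzero. Suppose that

$$
\Pr(Y\notin\{y_1,y_2\})\ge c\quad\text{for all }y_1,y_2 .
$$

Split the contexts into three blocks. While at most two values have been seen, each block reveals a new one except with probability $(1-c)^{\lfloor n/3\rfloor}$. So $n=O(c^{-1}\log(d/\delta))$ suffices. To bound $c$, put $F=(Y-y_1)(Y-y_2)$.

Let $t\ge4$. Then $F$ is a nonzero combination of at most $d^2$ orthonormal sign monomials. Hence $\max F^2\le d^2\,\mathbb EF^2$, and $c=d^{-2}$ is valid.

Let $t\ge6$. An affine form $Z$ in 4-wise independent signs satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Cauchy–Schwarz, a non-constant one takes no value with probability above $2/3$. We distinguish three cases.

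- Some $w_l^2\ge16/17$. Given $\epsilon_l$, the variable $Y$ has the sign of $w_l\epsilon_l$ with probability at least $15/16$. One open half-line contains at most one of $y_1,y_2$. So $\Pr(F\ne0)\ge\frac12(\frac{15}{16}-\frac23)$.
- Some $|y_i|>2$. Then $\Pr(F\ne0)\ge1-\frac14-\frac23$.
- Otherwise, $\mathbb EF^2\ge2(1-\sum w_l^4)\ge2/17$. Since $\mathbb EY^6\le15$, also $\mathbb E|F|^3\le\mathbb E(|Y|+2)^6\le4^6$. Hölder's inequality gives $\Pr(F\ne0)\ge(2/17)^34^{-12}$.

In all cases $c$ is an absolute constant. ∎

### A.7 Proof of Corollary 3.5

The RBF kernel space is dense in $L^2(\mu)$ for every finite measure $\mu$ on Euclidean space [23, Ch. 4]. Approximate each affine regression function $f$ by some $\tilde f$ in this space, with $\mu$ the law of the parents averaged over contexts.

This $\mu$ is equivalent to Lebesgue measure, so the functions constant in a given input form a closed subspace of $L^2(\mu)$. Close approximations therefore remain distinct and non-constant in each input.

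For each of the finitely many label vectors that occur, with noise variances $\sigma_i^2$,

$$
\mathrm{KL}(P_a\,\|\,\tilde P_a)=\sum_i\frac{\mathbb E_{P_a}(f_i^{a_i}-\tilde f_i^{a_i})^2}{2\sigma_i^2},
$$

which can be made arbitrarily small. By additivity over samples and Pinsker's inequality, the data law of each modified model can be brought within $\varepsilon/2$ of the common data law of the two shift models. ∎
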